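\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Tracking Error of DNN-Based RISE Control Through a Fast Inner Loop: A Half-Gain Law and What the Network Learns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic tracking guarantee of RISE (robust integral of the sign of the error) control presumes that the commanded force acts at once. On an aerial manipulator, the command passes through a radio link and an attitude loop. This paper determines what a DNN (deep neural network)-based adaptive RISE controller achieves when these cause a small lag $h$. The results assume fixed gains, smooth disturbances and weakly coupled axes. They cover initial errors in a neighborhood independent of $h$, outside a thin set that shrinks with $h$. Under these conditions tracking is never asymptotic. The loop settles into a self-sustained oscillation, and the position error equals $h$ times an explicit filter of the rate of the uncompensated force, up to a relative error proportional to the coupling and a remainder $O(h^{3/2})$. For constant damping and any constant disturbance rate below the signum gain, the signum term acts, to leading order, as a linear feedback at half the ultimate gain. The same mechanism trains the network. With no excitation condition, its output layer competes with the best admissible fixed layer in hindsight. If the unknown force is representable, the root-mean-square error falls from order $h$ to exactly order $h^{3/2}$. The inner-loop hypothesis is verified for the nonlinear underactuated vehicle with moving arms near hover, when the center of mass lies within a small multiple of $h^{3/2}$ of the regulated point.
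\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{erial} manipulators must hold position while friction, wind and arm motion produce forces that are hard to model. RISE feedback, introduced by Xian \emph{et al.} \cite{xian}, suits this task because it rejects smooth unknown forces asymptotically with a continuous input. Patre \emph{et al.} \cite{patre} add a neural network feedforward term. Patil \emph{et al.} \cite{patil22} prove exponential convergence, and Patil \cite{patil26} obtains it without velocity measurements. Wang \emph{et al.} \cite{wang} adapt every layer of a DNN inside a RISE loop and fly the controller on a dual-arm aerial manipulator.

These results leave two questions open. The first is how accurate the implemented controller is. The theorems let the command act instantly, whereas in \cite{wang} it is computed on the ground, sent over a wireless link, and realized by an autopilot that must tilt the vehicle. The second is what the network contributes. Better steady-state performance is a stated reason for adding it \cite{patre,wang}. The instantaneous model cannot show such a benefit, because there RISE alone already gives zero error.

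Parasitic dynamics in relay loops have a long history, beginning with Anosov's instability theorem for relative degree above two \cite{anosov}. Fridman \cite{fridman} averages over a stable periodic orbit of the fast subsystem. Boiko and Fridman \cite{boikofridman} show that continuous sliding-mode controllers also chatter, and Levant \cite{levant} bounds the effect of fast actuators on homogeneous controllers. For planar autonomous relay systems, a delay $h$ can create a cycle with period of order $\sqrt h$; see Simpson \cite{simpson}. Closest to this paper are two ideas from relay servo theory. Describing functions predict that a self-oscillating relay passes small slow signals with a gain margin of about two \cite{gelb,astrom}. Boiko \cite{boiko} computes that gain exactly for a linear plant on a periodic orbit with an infinitesimal constant input, and his formula yields our constant in that special case. RISE operates outside this setting: its disturbance rate varies in time and can be comparable to the signum gain, the plant is nonlinear, and the weights adapt. To our knowledge, no error law has been proved for it under lag.

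This paper answers both questions for the feedback and adaptation laws of \cite{wang}. The results are local, concern small lags and weakly coupled axes, and exclude initial errors far below the oscillation level. The contributions are as follows:
\begin{enumerate}
\item An explicit formula, uniform in time after a transient, gives the tracking error and the oscillation amplitude (Theorem~\ref{th:law}). It holds for all disturbance rates that stay below the signum gain by a fixed margin. Once that gain is twice the disturbance rate, raising it adds force ripple and hardly changes the leading error.
\item The lag turns the output-layer update into gradient descent on the \emph{derivative} of the force mismatch. When the mismatch is representable, adaptation improves the error from $\Theta(h)$ to $\Theta(h^{3/2})$. Without lag, the weights move only in proportion to the initial error (Theorem~\ref{th:learn}).
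\item The inner-loop hypothesis is derived from the rigid-body dynamics near hover, for a small center-of-mass (CoM) offset (Proposition~\ref{pr:uav}). No bound on the angular acceleration is assumed.
\end{enumerate}

Section~\ref{sec:mod} gives the model and Section~\ref{sec:ctrl} the closed loop. Section~\ref{sec:stab} proves the two theorems. Section~\ref{sec:val} treats the underactuated vehicle, and Section~\ref{sec:con} concludes.

\section{Modeling}\label{sec:mod}

\subsection{Dynamic model}
Let $\bm p\in\mathbb R^3$ be the regulated position and $m$ the total mass. With the weight removed, the translational dynamics are
\begin{equation}\label{plant}
m\ddot{\bm p}+\bm F_f(\dot{\bm p})+\bm F(t)=\bm U_a ,
\end{equation}
where $\bm F_f$ is unknown friction, $\bm F$ is an unknown disturbance, and $\bm U_a$ is the force actually delivered. The analysis in \cite{wang} takes $\bm U_a$ equal to the command $\bm U$. Exact tracking of a reference $\bm p_d$ requires the force
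\[
\bm U_*=m\ddot{\bm p}_d+\bm F_f(\dot{\bm p}_d)+\bm F .
\]
Two small parameters are used: the lag $h>0$, and a number $\delta\ge\sqrt h$ that bounds the coupling effects.

\begin{assumption}\label{as:smooth}
The derivatives of $\bm p_d$ of orders $1$ to $4$ and of $\bm F$ of orders $0$ to $3$ are bounded, and $\bm F_f\in C^3$. The off-diagonal entries of the Jacobian $\bm F_f'(\dot{\bm p}_d(t))$ are at most $\delta$ in magnitude.
\end{assumption}

This asks for one more derivative of $\bm p_d$ and $\bm F$ than \cite{wang} does.

\subsection{Inner-loop model}
The inner loop enters only through its mean lag $h\lambda_i$ on each axis.

\begin{assumption}\label{as:lag}
The force $\bm U_a$ is continuous in time. There are $\Lambda=\diag(\lambda_i)\succ0$ and $\bar U>0$, and for each $L$ a constant $C_L$, with the following property. If $h\le1/C_L$, and $\|\bm U-\bm U_*\|\le\bar U$ and $\|\dot{\bm U}\|\le L$ on $[0,T)$ with $T\le\infty$, then on that interval
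\begin{gather}
\bm U_a=\bm U-h\Lambda\dot{\bm U}+\dot{\bm\eta}+\bm\epsilon,\label{lag}\\
\|\bm U_a-\bm U\|\le C_L\delta h^{1/2},\qquad
\|\bm\eta\|\le C_L\delta h^{3/2},\qquad
\|\bm\epsilon\|\le C_Lh(\delta+\|\bm U-\bm U_*\|),\label{lagb}
\end{gather}
where $\bm\eta$ is locally absolutely continuous.
\end{assumption}

Throughout, $\bm U(t)=\bm U(0)$ for $t<0$. Suppose, for example, that $U_{ai}(t)=\int U_i(t-h\xi)\dd\pi_i(\xi)$, where $\pi_i$ is a finite signed measure on $[0,\infty)$ with mass $1$, mean $\lambda_i>0$ and finite second absolute moment. Then \eqref{lag} holds with $\bm\epsilon=\bm0$ and
\begin{equation}\label{eta}
\eta_i(t)=\int\!\!\int_{t-h\xi}^t\big[U_i(t)-U_i(t')\big]\dd t'\dd\pi_i(\xi)=O(h^2).
\end{equation}
Thus delays, stable unit-gain filters with positive mean lag, and their cascades satisfy Assumption~\ref{as:lag} with $\delta=\sqrt h$. A nonlinear attitude loop is treated in Section~\ref{sec:val}.

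\section{The DNN-Based Adaptive RISE Feedback Loop}\label{sec:ctrl}

\subsection{DNN approximation}
The tracking errors are $\bm e_1=\bm p-\bm p_d$ and $\bm e_2=\dot{\bm e}_1+k_1\bm e_1$, with $k_1>0$. The network has smooth activations, input $\bm x_d=[\dot{\bm p}_d^\top,1]^\top$ and weight vector $\bm\theta$. Its output is $\hat{\bm f}(t,\bm\theta)=\hat V_k^\top\bm\phi(t,\bm\theta)$, where $\bm\phi$ is the last hidden layer. The symbol $\partial_t$ denotes differentiation at frozen weights. The update law of \cite{wang} and its output-layer block have the form
\begin{equation}\label{adapt}
\dot{\bm\theta}=\proj(\bm\theta,-\Gamma Y^\top\bm e_2),\qquad
\dot{\hat V}_k=\proj(\hat V_k,-\Gamma_k\,\partial_t\bm\phi\,\bm e_2^\top),
\end{equation}
where $Y$ is a smooth function of $(\bm x_d,\dot{\bm x}_d,\bm\theta)$. A layer with zero gain is frozen.

We use the standard projection \cite[App.~E]{kkk}, applied layer by layer. It is locally Lipschitz, vanishes with its second argument, and keeps $\bm\theta$ in a compact convex set. For $\Gamma_k\succ0$ and every $V$ in the compact set $\mathcal V$ of admissible output weights, it satisfies
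\begin{equation}\label{proj}
\tr\big[(\hat V_k-V)^\top\Gamma_k^{-1}\big(\proj(\hat V_k,X)-X\big)\big]\le0 .
\end{equation}
The rate of the force that the network leaves uncompensated is
\begin{equation}\label{N}
\bm N(t,\bm\theta)=\partial_t\hat{\bm f}(t,\bm\theta)-\tfrac{\mathrm d}{\mathrm dt}\big[\bm F_f(\dot{\bm p}_d)+\bm F\big].
\end{equation}
By Assumption~\ref{as:smooth}, $\bm N$ and $\partial_t\bm N$ are bounded and Lipschitz in $(t,\bm\theta)$. Along a solution we write $\bm N(t)=\bm N(t,\bm\theta(t))$.

\subsection{Controller}
The command is
\begin{equation}\label{ctrl}
\bm U=\bm\mu+\hat{\bm f}+m\ddot{\bm p}_d,\qquad
\dot{\bm\mu}=-K(\dot{\bm e}_2+k_2\bm e_2)-B\bm s ,
\end{equation}
where $k_2>0$, and $K=\diag(K_i)$ and $B=\diag(\beta_i)$ are the matrices $K_s+I$ and $B_1$ of \cite{wang}. The signal $\bm s$ is measurable, with $|s_i|\le1$, and $s_i=\sgn e_{2i}$ whenever $e_{2i}\ne0$. This includes Filippov solutions. The only gain conditions are
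\begin{equation}\label{gains}
\beta_i>\zeta_i\ge\sup_{t,\bm\theta}|N_i|,\qquad
a_i(t):=\frac{K_i+[\bm F_f'(\dot{\bm p}_d(t))]_{ii}}{m}-k_1\ge a_0>0 .
\end{equation}

Below, $c$, $C$ and the constants in $O(\cdot)$ may depend on $m$, the gains, the network, $\Lambda$, the bounds in the assumptions and in \eqref{gains}, and the number $c_0$ in Theorem~\ref{th:law}. They never depend on $h$, $\delta$, $t$ or the solution. Differential relations hold almost everywhere.

\subsection{Dynamics of filtered tracking error}
Put $\bm z=(\bm e_1,\bm e_2,\dot{\bm e}_2,\bm U-\bm U_*)$ and $\sigma=\delta+\|\bm z\|+\|\bm e_2\|^{1/2}$. From \eqref{plant} and \eqref{ctrl},
\begin{align}
m\dot{\bm e}_2&=\bm U_a-\bm U_*+\bm G,\qquad
\bm G:=mk_1\dot{\bm e}_1-\bm F_f(\dot{\bm p})+\bm F_f(\dot{\bm p}_d),\label{e2}\\
\dot{\bm U}-\dot{\bm U}_*&=-B\bm s+\bm N-K(\dot{\bm e}_2+k_2\bm e_2)+\partial_{\bm\theta}\hat{\bm f}\,\dot{\bm\theta}.\label{dU}
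\end{align}
While $\sigma\le\min\{1,\bar U\}$, \eqref{dU} bounds $\dot{\bm U}$ by a fixed $L$, so Assumption~\ref{as:lag} applies for small $h$. Define the momentum error and the force error
\begin{equation}\label{yv}
\bm y=m\bm e_2-\bm\eta,\qquad
\bm v=\bm U-\bm U_*+\bm G-h\Lambda\dot{\bm U}_* .
\end{equation}

\begin{lemma}\label{le:nf}
Let $\sigma\le\min\{1,\bar U\}$ on $[0,T)$, let $h$ be small, and put $A=\diag(a_i)$. There is a Lipschitz signal $\bm n$ such that, on $[0,T)$,
\begin{align}
\bm y&=m\bm e_2+O(\delta h^{3/2}),&\bm v&=m\dot{\bm e}_2+O(\delta\sqrt h),\label{nf1}\\
\dot{\bm y}&=\bm v+h\Lambda(B\bm s-\bm n)+O(h\sigma),&
\dot{\bm v}&=-(B\bm s-\bm n)-A\bm v+O(\delta\sqrt h),\label{nf2}\\
\bm n&=\bm N+O(\|\bm z\|+\sqrt h),&\dot{\bm n}&=\partial_t\bm N+O(\sigma).\label{nf3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $h\le\delta\sqrt h$, \eqref{nf1} follows from \eqref{lagb} and \eqref{e2}. Differentiating $\bm v$ and using $\ddot{\bm e}_1=\dot{\bm e}_2-k_1\dot{\bm e}_1$ gives
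\[
\dot{\bm v}=-B\bm s+\bm N+\bm\chi-\big[K+\bm F_f'(\dot{\bm p})-mk_1I\big]\dot{\bm e}_2-h\Lambda\ddot{\bm U}_*,
\]
where
\[
\bm\chi=-k_2K\bm e_2+\partial_{\bm\theta}\hat{\bm f}\,\dot{\bm\theta}
-k_1\big[mk_1I-\bm F_f'(\dot{\bm p})\big]\dot{\bm e}_1
-\big[\bm F_f'(\dot{\bm p})-\bm F_f'(\dot{\bm p}_d)\big]\ddot{\bm p}_d .
\]
In particular, $\dot{\bm v}$ is bounded. The projection is Lipschitz, so $\dot{\bm\theta}=O(\|\bm e_2\|)$ and $\ddot{\bm\theta}=O(\|\bm z\|)$. Hence $\bm\chi$ and $\dot{\bm\chi}$ are $O(\|\bm z\|)$.

The matrix $\tilde A=[K+\bm F_f'(\dot{\bm p})]/m-k_1I-A$ is $O(\sigma)$ and has a bounded derivative. The choice $\bm n=\bm N+\bm\chi-\tilde A\bm v$ therefore gives \eqref{nf3} and the equation for $\dot{\bm v}$. Finally, \eqref{lag} and \eqref{e2} give $\dot{\bm y}=\bm v-h\Lambda(\dot{\bm U}-\dot{\bm U}_*)+\bm\epsilon$. Substituting \eqref{dU} yields the equation for $\dot{\bm y}$.
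\end{IEEEproof}

\section{Stability and Accuracy Analysis}\label{sec:stab}

\subsection{The error law}
Write $\overline g=\limsup_{T\to\infty}T^{-1}\int_0^Tg\dd t$ and $\rms{\bm g}=(\overline{\|\bm g\|^2})^{1/2}$. Define
\begin{equation}\label{q}
q_i(t)=\frac{4\lambda_i}{3}\int_0^t\exp\Big(-\frac23\int_{t'}^ta_i\Big)
\left(\frac{\beta_i^2-N_i(t')^2}{\beta_i^2-N_i(t)^2}\right)^{1/3}\mathrm dt' .
\end{equation}
By \eqref{gains}, $q_i\le C$ for all $t$, and $q_i\ge c$ for $t\ge1$.

\begin{theorem}\label{th:law}
Let Assumptions~\ref{as:smooth} and \ref{as:lag} and conditions \eqref{gains} hold. For every $c_0>0$ there are $\rho_0,\delta_0,C>0$ with the following property. Let $\sqrt h\le\delta\le\delta_0$, and consider any solution with
\begin{equation}\label{ic}
\|\bm z(0)\|\le\rho_0,\qquad |e_{2i}(0)|+\dot e_{2i}(0)^2\ge c_0h\quad(i=1,2,3).
\end{equation}
Then $\bm z$ is bounded on the interval of existence. For a solution on $[0,\infty)$, every axis $i$ and all $t\ge C\log(1/h)$,
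\begin{gather}
\left|\frac{m^2}{2}\dot e_{2i}^2+m\big(\beta_i|e_{2i}|-N_ie_{2i}\big)-\frac{3h}{4}(\beta_i^2-N_i^2)\,q_i\right|\le C\delta h,\label{amp}\\
\left|e_{1i}(t)-\frac hm\int_0^t\mathrm e^{-k_1(t-t')}q_iN_i\dd t'\right|
\le C\delta h\int_0^t\mathrm e^{-k_1(t-t')}|N_i|\dd t'+Ch^{3/2}.\label{law}
\end{gather}
The force ripple satisfies
\begin{equation}\label{ripple}
\rms{U_i-U_{*i}}^2=\frac h2\,\overline{(\beta_i^2-N_i^2)\,q_i}+O(\delta h).
\end{equation}
\end{theorem}

The second condition in \eqref{ic} removes a set of area $O(h^{3/2})$ from each plane $(e_{2i},\dot e_{2i})$. Some exclusion is necessary, because an undisturbed vehicle at rest is a solution.

\begin{IEEEproof}
Fix an axis, drop its index, and define
\[
u=\beta\sgn y-n,\qquad P=uy=\beta|y|-ny,\qquad E=\tfrac12v^2+P,\qquad D=\beta^2-n^2,\qquad n_1=\partial_tN .
\]
The potential $P$ has the form used in \cite{patil22,patil26}. The signals $a$ and $n_1$ are bounded and Lipschitz in time.

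In Steps 1 and 2 we work on an initial interval on which
\begin{equation}\label{boot}
\sigma\le\sigma_0,\qquad E\ge c_1h .
\end{equation}
The number $c_1$ is fixed in Step 3, and $\sigma_0$ is then taken small. Constants may depend on $c_1$ but not on $\sigma_0$. Note that $h\le\sigma_0^2$. By \eqref{nf3} we may assume $|n|\le(\beta+\zeta)/2$. Then $D\ge D_0>0$ and $E$ is comparable to $v^2+|y|$, with constants independent of $c_1$. Also $\sqrt E=O(\sigma)$ by \eqref{nf1}.

\emph{Step 1: The switching layer.}
Let $\bar\eta=C_L\delta h^{3/2}$, and let $\iota(t)$ be the indicator of $|y(t)|\le\bar\eta$. Outside this layer $s=\sgn y$, so Lemma~\ref{le:nf} gives
\begin{equation}\label{dyn}
\dot y=v+h\lambda u+O(h\sigma+h\iota),\qquad
\dot v=-u-av+O(\delta\sqrt h+\iota),\qquad
\dot n=n_1+O(\sigma).
\end{equation}
Inside the layer $P\le2\beta\bar\eta\le E/2$. Hence $v^2\ge E$ and $v\dot y\ge E/2$ there. The times at which $y\in\{0,\pm\bar\eta\}$ thus form a null set, and the chain rule applies to $|y|$ and to the clipped value $\operatorname{sat}y\in[-\bar\eta,\bar\eta]$. Using $h\le E/c_1$ in $\dot E=v\dot v+u\dot y-\dot ny$, we obtain
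\begin{equation}\label{dE}
\dot E=-av^2-n_1y+h\lambda u^2+O(\sigma E+\iota\sqrt E).
\end{equation}
The term $h\lambda u^2$ is the power injected by the lag.

To control the layer term, put $Z=(\operatorname{sat}y)\,v/\sqrt E$. Since $\dot v=O(1)$ and $\dot E=O(\sqrt E)$, the derivative of $v/\sqrt E$ is $O(E^{-1/2})$. Therefore $\dot Z\ge\frac12\iota\sqrt E-C\bar\eta/\sqrt E$, and so
\begin{equation}\label{Z}
\iota\sqrt E\le2\dot Z+C\delta h,\qquad |Z|\le C\delta h^{3/2}.
\end{equation}

\emph{Step 2: Removal of the oscillating terms.}
We use the near-identity transformations of averaging theory \cite{svm}, which are explicit here. Let $\mathcal L=v\partial_y-u\partial_v$. Give $v$ weight $1$, and give $y$ and $|y|$ weight $2$. Let $f$ be a polynomial in these variables, homogeneous of weight $j\ge1$, with coefficients smooth in $n$. By \eqref{boot} and \eqref{dyn},
\begin{equation}\label{wt}
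f=O(E^{j/2}),\qquad \dot f=\mathcal Lf+O\big(E^{j/2}+\iota E^{(j-1)/2}\big).
\end{equation}
Introduce the functions of weights $3$ and $4$
\[
S=-\frac{v}{3D}(2E+P+2ny),\qquad S_2=-\frac{y}{6D}(4E+P+2ny).
\]
From $\mathcal LE=0$, $\mathcal LP=uv$, $v^2=2(E-P)$ and $u^2=D-2nu$, one finds
\begin{equation}\label{id}
\mathcal L(2nv)=u^2-D,\qquad
\mathcal L(yv)=\tfrac32v^2-E=2E-3P,\qquad
\mathcal LS=y-\frac{4nE}{3D},\qquad
\mathcal LS_2=S .
\end{equation}
Set $\mathcal E=E+\frac23a\,yv+n_1S-2h\lambda nv$, so that $\mathcal E=E(1+O(\sigma))$. By \eqref{dE}, \eqref{wt} and \eqref{id},
\[
\dot{\mathcal E}=-\Big(\frac23a+\frac{4nn_1}{3D}\Big)E+h\lambda D+O(\sigma E+\iota\sqrt E).
\]
The logarithmic derivative of $D^{-2/3}$ is $4nn_1/(3D)+O(\sigma)$. Hence $H=D^{-2/3}\mathcal E$ satisfies
\begin{equation}\label{dH}
\dot H=-\tfrac23aH+h\lambda D^{1/3}+O(\sigma E+\iota\sqrt E).
\end{equation}
Let $H_\pm=H\pm C_1Z$, with $C_1$ a sufficiently large constant. By \eqref{Z}, $H_\pm=D^{-2/3}E(1+O(\sigma))$ and
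\begin{equation}\label{Hpm}
\dot H_-\le-\big(\tfrac23a-C\sigma\big)H_-+h\lambda D^{1/3},\qquad
\dot H_+\ge-\big(\tfrac23a+C\sigma\big)H_++h\lambda D^{1/3}.
\end{equation}

\emph{Step 3: The bounds \eqref{boot} persist.}
For small $\rho_0$ and $\delta_0$, \eqref{nf1} and \eqref{ic} give $c_2h\le E(0)\le C(\rho_0+h)$, with $c_2>0$ independent of $c_1$. For small $\sigma_0$, both $H_\pm$ are within a factor $2$ of $D^{-2/3}E$, and $C\sigma\le a_0/3$ in \eqref{Hpm}. With $\bar a=\sup a$, comparison yields
\begin{equation}\label{cmp}
H_+(t)\ge\min\big\{H_+(0),\,h\lambda D_0^{1/3}/\bar a\big\},\qquad
H_-(t)\le H_-(0)\mathrm e^{-a_0t/3}+Ch .
\end{equation}
The first bound gives $E\ge c_3h$, where $c_3\le c_2$ depends only on $c_2$, $D_0$, $\beta$, $\lambda$ and $\bar a$. Fix $c_1=c_3/2$, and then fix one $\sigma_0$ for all three axes. By continuity, $E\ge c_1h$ for as long as $\sigma\le\sigma_0$.

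The second bound gives $E\le C(\rho_0\mathrm e^{-a_0t/3}+h)$ on every axis. Together with \eqref{yv}, \eqref{nf1} and $\dot{\bm e}_1=-k_1\bm e_1+\bm e_2$, it implies $\sigma\le C(\sqrt{\rho_0}+\delta_0)$. This is below $\sigma_0/2$ for small $\rho_0$ and $\delta_0$. Thus \eqref{boot} holds on the whole interval of existence. Moreover, after a time $t_1=O(\log(1/h))$,
\begin{equation}\label{ss}
c_1h\le E\le Ch,\qquad \bm e_1,\bm e_2=O(h),\qquad \bm z=O(\sqrt h),\qquad
\sigma=O(\delta),\qquad n=N+O(\sqrt h).
\end{equation}

\emph{Step 4: The amplitude.}
By \eqref{q}, the function $H_*=\frac34h(\beta^2-N^2)^{1/3}q$ solves
\[
\dot H_*=-\tfrac23aH_*+h\lambda(\beta^2-N^2)^{1/3}.
\]
By \eqref{Hpm} and \eqref{ss}, both $X=H_--H_*$ and $X=H_*-H_+$ satisfy $\dot X\le-\frac23aX+C\delta h$ for $t\ge t_1$, with $X(t_1)=O(h)$. Hence both are at most $C\delta h$ after a time $t_2=O(\log(1/h))$. Since $H_+-H_-=O(\delta h^{3/2})$, we conclude that
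\begin{equation}\label{qt}
\tilde q:=\frac{4E}{3hD}=q+O(\delta),\qquad t\ge t_2 .
\end{equation}
Combining this with \eqref{nf1} and \eqref{ss} proves \eqref{amp}.

\emph{Step 5: The mean error.}
Let $t_2\le t_a<t_b$, and let $w\ge0$ be Lipschitz on $[t_a,t_b]$. Multiply \eqref{Z} by $w/\sqrt{c_1h}$ and integrate by parts to get
\begin{equation}\label{occ}
\int_{t_a}^{t_b}\iota w\le C\sqrt h\int_{t_a}^{t_b}w+Ch\Big(\sup w+\int_{t_a}^{t_b}|\dot w|\Big).
\end{equation}
The third identity in \eqref{id}, with \eqref{nf1}, \eqref{wt} and \eqref{ss}, gives
\begin{equation}\label{mean}
me_2=h\tilde qN+\dot S+O(h^{3/2}+h\iota),\qquad S=O(h^{3/2}).
\end{equation}
Insert \eqref{mean} into $e_1(t)=w(t_2)e_1(t_2)+\int_{t_2}^twe_2$, where $w(t')=\mathrm e^{-k_1(t-t')}$. The term $\dot S$ contributes $O(h^{3/2})$ after integration by parts, and so does the remainder, by \eqref{occ}. Once $t-t_2\ge k_1^{-1}\log(1/h)$, the initial term and the part of the left-hand integral in \eqref{law} over $[0,t_2]$ both contribute $O(h^2)$. Replacing $\tilde q$ by $q$ through \eqref{qt} proves \eqref{law}.

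Finally, average \eqref{wt} for $f=yv$ over time, using \eqref{id} and \eqref{occ} with $w=1$. This gives
\begin{equation}\label{vir}
\overline{v^2}=\tfrac23\overline E+O(h^{3/2}),\qquad
\overline P=\tfrac23\overline E+O(h^{3/2}).
\end{equation}
Since $U-U_*=v+O(h)$ for $t\ge t_1$, \eqref{ripple} follows from \eqref{qt}.
\end{IEEEproof}

\begin{remark}[Half-gain law]\label{re:half}
If $a$ and $N$ are constant on an axis, then $q\to2\lambda/a$. To leading order, the steady state is
\begin{equation}\label{half}
e_1=\frac{2\lambda h}{mak_1}\,N,\qquad
\rms{U-U_*}^2=\frac{\lambda h}{a}(\beta^2-N^2).
\end{equation}
The error is linear in $N$ over the whole range $|N|<\beta$, and it does not contain $\beta$. It is the error obtained by replacing $\beta\sgn e_2$ with the linear term $\frac{ma}{2\lambda h}e_2$.

This is half the ultimate gain, that is, half the gain at which the linear loop loses stability. Indeed, for a delay $\lambda h$, a friction coefficient $c_f$ and a linear gain $\gamma/h$, the characteristic equation is
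\[
\nu^2(m\nu+c_f)\mathrm e^{\lambda h\nu}+(\nu+k_1)(K\nu+Kk_2+\gamma/h)=0 .
\]
For $|\nu|$ of order $h^{-1/2}$ it reduces to $m\nu^2+(ma-\gamma\lambda)\nu+\gamma/h=O(1)$. The oscillatory roots therefore cross the imaginary axis at $\gamma=ma/\lambda+O(\sqrt h)$.
\end{remark}

\begin{remark}[Role of the signum gain]
If $a$ is constant and $N$ varies, \eqref{q} shows that the limit points of $q$ lie between the two values $\frac{2\lambda}{a}(1-\zeta^2/\beta^2)^{\pm1/3}$. For every $\beta\ge2\zeta$ they are within $11\%$ of $2\lambda/a$. Beyond that point, the leading error can be reduced substantially only through the lag, the linear gains, or $\bm N$ itself.
\end{remark}

\subsection{What the network learns}
For $V\in\mathcal V$, let
\[
\bm N_V=\bm N-(\hat V_k-V)^\top\partial_t\bm\phi .
\]
This is the residual that the fixed output layer $V$ would leave on the hidden features actually generated. Put $Q=\diag(q_i)$.

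\begin{theorem}\label{th:learn}
Under the hypotheses of Theorem~\ref{th:law}, every solution on $[0,\infty)$ has properties (a) and (b).
\begin{enumerate}
\item[(a)] For any fixed adaptation gains, including zero,
\begin{equation}\label{two}
c\big(h\rms{\bm N}^2+h^{3/2}\big)\le\rms{\bm e_1}\le C\big(h\rms{\bm N}+h^{3/2}\big).
\end{equation}
In particular, $\bm e_1$ does not tend to zero.
\item[(b)] If $\Gamma_k\succ0$, then for every $V\in\mathcal V$, whether or not the hidden layers adapt,
\begin{equation}\label{regret}
\rms{Q^{1/2}\bm N}\le(1+C\delta)\rms{Q^{1/2}\bm N_V}+C\sqrt h .
\end{equation}
\item[(c)] Suppose instead that there is no lag, so $\bm U_a=\bm U$. Let Assumption~\ref{as:smooth} hold with $\delta\le\delta_0$, let \eqref{gains} hold, and let $\|\bm z(0)\|\le\rho_0$. Then $\bm z\to\bm0$ exponentially and $\sup_t\|\bm\theta(t)-\bm\theta(0)\|\le C\|\bm z(0)\|$, however poorly the initial weights fit.
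\end{enumerate}
\end{theorem}

Thus a frozen network with a fixed residual $\rms{\bm N}>0$ has $\rms{\bm e_1}=\Theta(h)$. An adapting network has $\rms{\bm e_1}=\Theta(h^{3/2})$ whenever the force is representable, in the sense that $\rms{\bm N_V}=O(\sqrt h)$ for some $V\in\mathcal V$. Exponential convergence without lag is known \cite{patil22}; part (c) is included for the contrast in the weights.

\begin{IEEEproof}
We first test \eqref{mean} against slow signals. Let $\psi(t)=\Psi(t,\bm\theta(t))$, where $\Psi$ and $\partial_t\Psi$ are bounded and Lipschitz. We claim that on each axis, for $t_2\le t_a<t_b$,
\begin{equation}\label{weak}
\left|\int_{t_a}^{t_b}(me_2-h\tilde qN)\psi\right|
\le Ch^{3/2}\Big(1+\int_{t_a}^{t_b}|\psi|\Big)+Ch^2(t_b-t_a).
\end{equation}
The remainder in \eqref{mean} obeys this bound by \eqref{occ} with $w=|\psi|$. Next, $\int\dot S\psi=O(h^{3/2})-\int S\dot\psi$, and $\dot\psi=\partial_t\Psi+O(h)$. By \eqref{wt} and \eqref{id},
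\[
S=\dot S_2+O(h^2+h^{3/2}\iota),\qquad S_2=O(h^2).
\]
A second integration by parts, with \eqref{occ} for $w=1$, gives $\int S\dot\psi=O\big(h^2(1+t_b-t_a)\big)$. This proves \eqref{weak}.

(a) The upper bound follows from \eqref{law} and Young's convolution inequality. For the lower bound, \eqref{ss} and \eqref{vir} give $\overline P\ge ch$, so $\rms{\bm e_2}\ge ch$. For any bounded Lipschitz signal $\bm g$, integration by parts gives
\begin{equation}\label{parts}
\int_{t_2}^T\bm e_2^\top\bm g=\int_{t_2}^T\bm e_1^\top(k_1\bm g-\dot{\bm g})+O(1).
\end{equation}
With $\bm g=\bm e_2$ and $\dot{\bm e}_2=O(\sqrt h)$, this yields $ch^2\le C\sqrt h\,\rms{\bm e_1}$. With $\bm g=\bm N$, and \eqref{weak} for $\psi=N_i$, it yields $ch\rms{\bm N}^2\le C\rms{\bm e_1}+Ch^{3/2}$. The two estimates together prove the lower bound.

(b) Let $\mathcal W=\frac12\tr[(\hat V_k-V)^\top\Gamma_k^{-1}(\hat V_k-V)]$, which is bounded. By \eqref{adapt} and \eqref{proj}, $\dot{\mathcal W}\le-\bm e_2^\top(\bm N-\bm N_V)$. Hence $\int_{t_2}^T\bm e_2^\top(\bm N-\bm N_V)\le C$ for all $T$.

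Let $\alpha$ and $\alpha_V$ be the norms of $\bm N$ and $\bm N_V$ for the inner product $T^{-1}\int_{t_2}^T\sum_i\tilde q_if_ig_i$. Apply \eqref{weak} with $\psi=N_i-N_{Vi}$, sum over $i$, and divide by $hT$. For $T\ge h^{-2}$, the Cauchy--Schwarz inequality gives
\[
\alpha(\alpha-\alpha_V)\le C\sqrt h\,(\alpha+\alpha_V)+Ch .
\]
If $\alpha-\alpha_V\ge\sqrt h$, division by $\alpha$ shows that $\alpha-\alpha_V\le3C\sqrt h$. So $\alpha\le\alpha_V+O(\sqrt h)$ in every case. Letting $T\to\infty$ and using \eqref{qt} proves \eqref{regret}.

(c) Put $h=0$ and $\bm\eta=\bm\epsilon=\bm0$ in Lemma~\ref{le:nf}. Where $y\ne0$, \eqref{dH} holds with $\iota=0$. No lower bound on $E$ is needed, since in deriving \eqref{dH} it served only to absorb terms containing $h$. At almost every time with $y=0$ we have $v=\dot y=0$, hence $H=0$ and $\dot H=0$. As in Step 3, $\sigma$ stays small and $\dot H\le-a_0H/3$. Thus $\|\bm e_2(t)\|+\|\dot{\bm e}_2(t)\|^2\le C\|\bm z(0)\|\mathrm e^{-a_0t/3}$. Both claims follow, because $\dot{\bm\theta}=O(\|\bm e_2\|)$.
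\end{IEEEproof}

\begin{remark}[The learning rule]
Apply \eqref{weak} to the entries of $Y$. On an interval after $t_2$ on which the projection is inactive, all layers obey
\[
\bm\theta(t_b)-\bm\theta(t_a)=-\frac hm\,\Gamma\int_{t_a}^{t_b}Y^\top\diag(\tilde q_i)\bm N\dd t+O\big(h^{3/2}(1+t_b-t_a)\big).
\]
The output-layer block of $Y$ is the Jacobian of $\bm N$ with respect to $\hat V_k$. That layer therefore performs gradient descent on $\frac12\sum_i\tilde q_iN_i^2$, with the $\tilde q_i$ acting as given weights, at a rate proportional to the lag. The controller never measures $\bm N$. The mean of the oscillation supplies it.
\end{remark}

\section{Validation on the Underactuated Model}\label{sec:val}

\subsection{Vehicle and autopilot}
Let $R\in SO(3)$ be the attitude, $\bm\omega$ the body rate, $f$ the thrust and $\bm e_z=[0,0,1]^\top$. Let $\bm r_{oc}(t)$ be the body-frame offset of the system CoM from $\bm p$. The momentum balances are
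\begin{gather}
m\frac{\mathrm d^2}{\mathrm dt^2}(\bm p+R\bm r_{oc})=fR\bm e_z-mg\bm e_z-\bm F_f(\dot{\bm p})-\bm F,\label{lin}\\
\frac{\mathrm d}{\mathrm dt}(J\bm\omega+\bm\ell)+\bm\omega\times(J\bm\omega+\bm\ell)=\bm\tau+\bm\tau_d .\label{ang}
\end{gather}
Expanding \eqref{lin} gives the translational model of \cite{wang}, including its term $\dot{\bm\omega}\times\bm r_{oc}$. It is \eqref{plant} with
\[
\bm U_a=fR\bm e_z-mg\bm e_z-m\frac{\mathrm d^2}{\mathrm dt^2}(R\bm r_{oc}).
\]
The arm motion determines the inertia $J(t)$, which is uniformly positive definite, and the relative angular momentum $\bm\ell(t)$. Both are bounded, with bounded continuous derivatives. The torque $\bm\tau_d$ is bounded and continuous, and includes the moment of the thrust about the CoM.

The autopilot receives the delayed command $\bm W(t)=\bm U(t-dh)+mg\bm e_z$, with $d>0$ fixed. The centripetal feedforward term of \cite{wang} is omitted. The desired attitude $R_d$ is a smooth function of $\bm W$ on $\|\bm W-mg\bm e_z\|\le mg/2$, with $R_d\bm e_z=\bm W/\|\bm W\|$. Using the attitude error $\bm e_R=\frac12(R_d^\top R-R^\top R_d)^\vee$ of \cite{lee} and a fixed $\kappa>0$, the autopilot applies
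\begin{equation}\label{pilot}
f=\|\bm W\|,\qquad \bm\tau=-\kappa h^{-2}(\bm e_R+h\bm\omega).
\end{equation}

\begin{proposition}\label{pr:uav}
Suppose that $\|\bm U_*\|\le\delta\le mg/4$, and that $\bm r_{oc}\in C^2$ and its first two derivatives are bounded by $\delta h^{3/2}$. Suppose also that $R(0)-R_d(0)=O(h)$ and $\bm\omega(0)=O(1)$. Then \eqref{lin}--\eqref{pilot} satisfy Assumption~\ref{as:lag} with $\bar U=mg/4$ and $\Lambda=\diag(1+d,\,1+d,\,d)$.
\end{proposition}

If the CoM itself is regulated, then $\bm r_{oc}=\bm0$, and the arm motion need not be small.

\begin{IEEEproof}
Let $\|\bm U-\bm U_*\|\le\bar U$ and $\|\dot{\bm U}\|\le L$, so that $\dot R_d=O(1)$. Put $\bm\Omega=h\bm\omega$, and let a prime denote $h\,\mathrm d/\mathrm dt$. Near $R=R_d$,
\[
\bm e_R'=\bm\Omega+O(\|\bm e_R\|\|\bm\Omega\|+h),\qquad
J\bm\Omega'=-\kappa(\bm e_R+\bm\Omega)+O(\|\bm\Omega\|^2+h^2),\qquad J'=O(h).
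\]
For a small fixed $\gamma_1>0$, the form $M=\frac12\bm\Omega^\top J\bm\Omega+\frac\kappa2\|\bm e_R\|^2+\gamma_1\bm e_R^\top J\bm\Omega$ is positive definite. While $M$ is small, it satisfies $M'\le-cM+CM^{3/2}+ChM^{1/2}$. Since $M(0)=O(h^2)$, it remains $O(h^2)$ for small $h$. Therefore
\[
R-R_d=O(h),\qquad\bm\omega=O(1),\qquad\dot{\bm\omega}=O(1/h).
\]

Write $\bm X_1\simeq\bm X_2$ when $\bm X_1-\bm X_2$ is the sum of an $O(h^2)$ signal and the derivative of an $O(h^2)$ signal. This relation is preserved under multiplication by bounded, uniformly Lipschitz factors. By \eqref{ang} and \eqref{pilot}, $\bm e_R\simeq-h\bm\omega$. For $\bm b=R\bm e_z$ and $\bm b_d=R_d\bm e_z$, it follows that
\[
\bm b-\bm b_d\simeq R(\bm e_R\times\bm e_z)\simeq-hR(\bm\omega\times\bm e_z)=-h\dot{\bm b}\simeq-h\dot{\bm b}_d .
\]
Multiplying by $\|\bm W\|$ gives $f\bm b-\bm W\simeq-h(I-\bm b_d\bm b_d^\top)\dot{\bm W}$. Also $h\dot{\bm W}\simeq h\dot{\bm U}$, and \eqref{eta} gives $\bm W-mg\bm e_z\simeq\bm U-dh\dot{\bm U}$. Hence
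\[
f\bm b-mg\bm e_z\simeq\bm U-h\big[(1+d)I-\bm b_d\bm b_d^\top\big]\dot{\bm U}.
\]
The bracket differs from $\Lambda$ by $O(\|\bm U\|+h)=O(\delta+\|\bm U-\bm U_*\|)$, and the resulting term is placed in $\bm\epsilon$. The term $-m\frac{\mathrm d}{\mathrm dt}(R\bm r_{oc})=O(\delta h^{3/2})$ is placed in $\bm\eta$. Its derivative is continuous and $O(\delta\sqrt h)$, because $\dot{\bm\omega}=O(1/h)$. Since $f\bm b-mg\bm e_z-\bm U=O(h)$, all three bounds in \eqref{lagb} hold.
\end{IEEEproof}

\subsection{Numerical illustration}
The horizontal axes in \cite{wang} use $m=4.85$, $K=11$, $k_1=0.69$ and $\beta=4$, in SI units. Without friction, $a=1.58\,\mathrm s^{-1}$. The lag is not reported, so take $\lambda h=20\,$ms and $N=1\,$N/s as an example. Then \eqref{half} gives a position error of $7.6\,$mm and a force ripple of $0.44\,$N. With $\beta=40$, the leading error is unchanged and the ripple is $4.5\,$N. These figures only evaluate the leading terms. We have not computed $\delta_0$, and we do not claim that this platform lies in the range of the theorems.

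\section{Conclusions}\label{sec:con}
For small lags, weakly coupled axes and the initial errors in \eqref{ic}, RISE control sustains an oscillation that makes its signum term act as a linear gain, given by \eqref{q} and \eqref{law}. The resulting error is governed by the rate of the uncompensated force, and it carries the information that trains the network. When that force is representable, adaptation improves the accuracy from order $h$ to order $h^{3/2}$. The analysis does not cover strongly coupled axes or CoM offsets beyond the scale $h^{3/2}$, and it does not show that the hidden layers improve their features. These questions, and a hardware test of \eqref{half}, are left for future work.

\end{document}
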